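\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\Dom{\textup{Dom}}

\title{Primitive positive decomposition of relations by fixed points and merging of arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Koshkin's relative reduction theorem. On a domain with at least two elements, the theorem represents every relation by an indexing function, composes it from the graphs of any functionally complete set, and reduces it to ternary relations if its arity is at least four. The first two claims follow by writing the relation as a fixed point equation. The third follows from identities that replace two arguments by one. On domains with at least three elements, the same identities reduce every relation of arity at least three directly to binary relations. We use no transfinite induction, no theorem on decomposing functions and no Galois connection. As in the original proof, the axiom of choice is assumed on infinite domains.

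\bigskip

\textbf{Keywords}: primitive positive formula, binary relation, functional completeness, Sheffer function, hidden variable, Peirce's reduction thesis
\medskip

\textbf{MSC}: 08A02, 08A40, 03G20, 08A70
\end{abstract}

\section*{Introduction}

Peirce observed that a relation of any arity can be expressed through binary ones if its tuples are treated as new objects, see \cite{Herz,Kosh23}. One asserts that there is an object whose first entry is $x_1$, whose second entry is $x_2$, and so on. This device, hypostatic abstraction, uses only conjunction and existential quantification, as does L\"owenheim's related use of ordered pairs \cite{Low}. An infinite domain has room to encode the new objects. A finite domain generally does not.

The answer on finite domains is nevertheless known: binary relations suffice when there are at least three elements, while on two elements ternary relations are sufficient and sometimes necessary \cite{BKKR,Sch78}. Bodnarchuk, Kaluzhnin, Kotov and Romov \cite{BKKR} built all relations on three or more elements from $\leq$ and $\neq$ by a succession of auxiliary formulas. A second proof shows that only projections preserve all binary relations, and then invokes the Pol-Inv Galois connection \cite[1.1.22]{PosKal}, see also \cite{CJZ}. A third comes from the theory of constraint networks. Dechter \cite{Dech} showed that hidden variables with three values are enough to represent any finite relation by binary constraints. In her constructions, a network of such variables jointly selects a tuple of the relation, the job done by one variable in hypostatic abstraction.

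More recently, Koshkin \cite{Kosh} derived the reduction of relations from that of functions. His main result, the relative reduction theorem \cite[Theorem 2]{Kosh}, makes three claims on finite and infinite domains alike:
\begin{itemize}
\item[(a)] the admissible values of the last argument of a relation, whenever there are any, are enumerated by a single indexing function, see \eqref{Index} below;
\item[(b)] the graphs of any functionally complete set compose all relations;
\item[(c)] relations of arity at least $4$ reduce to ternary relations.
\end{itemize}
For (a), he extends the relation to a multifunction and exhausts it by a transfinite sequence of selectors. Claim (b) follows by applying (a) to successive projections of the relation. Claim (c) follows from (b) and the theorems of Post \cite{Post} and Sierpi\'nski \cite{Sier} that $2$-input functions compose all functions. A further construction \cite[Theorem 3]{Kosh} passes from ternary to binary relations on finite domains with at least three elements.

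In this paper we prove (a)--(c) on all domains with at least two elements, and the binary reduction on all domains with at least three. The trivial one-element case is described in Section \ref{Prelim}. For (a) and (b), we write down one function whose range gives (a) and whose fixed points give (b). No sequence of selectors and no recursion over projections is needed. For the reductions, we write down an identity that lowers arity by one. On a finite domain with three or more elements, its verification comes down to $\{0,1\}\cap\{0,2\}=\{0\}$. This replaces both stages of Koshkin's reduction, along with Post's theorem. Unlike the other proofs above, it requires no stock of auxiliary relations, no analysis of polymorphisms, and no coordination among hidden variables: each conjunct has one bound variable and is checked by itself.

The results are known, and our contribution is the proof. Its ingredients also have precedents. It is standard that solution sets of equations can be defined from graphs of operations, see e.g. \cite{TW}. The pairing on infinite domains is the idea of Peirce and L\"owenheim. Our finite identities combine Boole's expansion in two variables with clause splitting, familiar from the reduction of satisfiability to $3$-satisfiability \cite{Cook}. Three-valued auxiliary variables are used by Dechter. The closest precedent is Koshkin's conversion of a disjunction of at most as many unary conditions as there are domain elements into an existential quantifier \cite[Section 5]{Kosh}. We use a variant of it with just three alternatives, and let one of them contain all the remaining arguments of the relation. This change allows the step to be iterated.

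Section \ref{Prelim} fixes the terminology. Section \ref{Fix} proves (a) and (b). Section \ref{Merge}, which is independent of it, proves (c) and the binary reduction. We close with some comments and questions.

\section{Preliminaries}\label{Prelim}

An $n$-ary {\bf relation} on a {\bf domain} $\D$ is a subset $R\subseteq\D^n$, where $n\geq1$. We write $R(x_1,\dots,x_n)$ for membership in $R$ and $\neg R$ for its complement, and call $R$ {\bf cofinite} if $\neg R$ is finite. An equality sign between formulas means that they define the same relation. The {\bf graph} of a function $g:\D^m\to\D$ is the $(m+1)$-ary relation $u=g(u_1,\dots,u_m)$. A set $\F$ of functions is {\bf functionally complete} if every function $\D^m\to\D$, $m\geq1$, is given by a term built from its variables and members of $\F$. When $\{g\}$ is functionally complete, $g$ is a {\bf Sheffer function}.

\begin{definition}[{\bf Decomposition}]
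A formula is {\bf primitive positive} if it is built from predicates by finitely many conjunctions and existential quantifications. A relation {\bf decomposes} into, or is {\bf composed} from, given relations if it is defined by a primitive positive formula in their predicates. It {\bf reduces} to them if, in addition, their arities are lower than its own.
\end{definition}

\noindent These are the notions used in \cite{Kosh}. Variables may be repeated, and substituting one formula into another shows that decomposition is transitive.

From now on, $\D$ has at least two elements, and we name two of them $0$ and $1$. If there are more, we name a third one $2$. Nothing is lost by this assumption. On a one-element domain every relation is empty or universal, and (a) and (c) are immediate. All graphs there are universal, so (b) is trivial for universal relations and false for empty ones. We assume the axiom of choice when $\D$ is infinite.

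\section{Relations as fixed points}\label{Fix}

In this section we write an $n$-ary relation as $R(x,y)$, where $x=(x_1,\dots,x_{n-1})$ and $y=x_n$, and put
$$
R[x]:=\{y\in\D\mid R(x,y)\},\qquad \Dom_R(x):=\exists y\,R(x,y).
$$
To enumerate a nonempty set $R[x]$ by elements of $\D$, there is no need to order it. Each of its members can serve as its own index, and all other indices can be sent to one chosen member. The resulting map has $R[x]$ both as its range and as its set of fixed points.

\begin{theorem}[{\bf Fixed point representation}]\label{FixThm}
Let $|\D|\geq2$. For every $n$-ary relation $R$ on $\D$ there is a function $f:\D^n\to\D$ such that
\begin{align}
R(x,y)&=\exists t\,\big[y=f(t,x)\big]\land\Dom_R(x),\label{Index}\\
R(x,y)&=\big[y=f(y,x)\big].\label{FixEq}
\end{align}
Moreover, $R$ decomposes into graphs of members of any functionally complete set $\F$.
\end{theorem}

\begin{proof}
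Put $t':=1$ for $t=0$ and $t':=0$ otherwise, so that $t'\neq t$. Choose $c(x)\in R[x]$ whenever $R[x]$ is nonempty, and define
$$
f(t,x):=\begin{cases}
t,&\text{if } t\in R[x],\\
c(x),&\text{if } t\notin R[x]\text{ and }R[x]\neq\emptyset,\\
t',&\text{if } R[x]=\emptyset.
\end{cases}
$$
If $R[x]$ is nonempty, it is the range of $t\mapsto f(t,x)$. If it is empty, both sides of \eqref{Index} are false. This proves \eqref{Index}. The equality $f(t,x)=t$ holds exactly in the first case of the definition, which proves \eqref{FixEq}.

Now express $f$ by a term over $\F$. By \eqref{FixEq}, $R$ is defined by a single equation between a variable and a term. Name its subterms by repeatedly applying
$$
\big[u=g(\dots,\tau,\dots)\big]=\exists v\,\big[\big(u=g(\dots,v,\dots)\big)\land(v=\tau)\big],
$$
where $g\in\F$, the term $\tau$ is not a variable, and $v$ is new. Each step lowers the number of nested function symbols by one. When none is left, we have a primitive positive formula in graphs of members of $\F$.\footnote{Degenerate terms need no equality predicate or dummy variables. Let $s$ be a term for the transposition of $0$ and $1$. If the term for $f$ is a bare variable $w$, use $s(s(w))$ instead. If an argument $w$ of $R$ is absent from the equation, conjoin $w=s(s(w))$ and unfold it in the same way.}
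\end{proof}

\noindent The choice of $c$ cannot be avoided in \eqref{Index}, since any $f$ satisfying it yields the choice function $x\mapsto f(0,x)$ on $\Dom_R$. The decomposition into graphs needs no choice, because \eqref{FixEq} remains true with $t'$ in place of $c(x)$.

Webb \cite{Webb} proved that every finite set with at least two elements has a $2$-input Sheffer function. Applying Theorem \ref{FixThm} to it, we recover \cite[Corollary 1]{Kosh}. This is our only use of Webb's theorem.

\begin{corollary}[{\bf Sheffer relations}]
On a finite domain with at least two elements, every relation decomposes into the graph of any given Sheffer function. In particular, a single ternary relation composes all relations there.
\end{corollary}

\begin{example}
Let $n\geq2$, and let $\neg I_n$ consist of the $n$-tuples whose entries are not all equal. With $c(x):=x_1'$, the construction gives $f(t,x)=t'$ when $t=x_1=\dots=x_{n-1}$, and $f(t,x)=t$ otherwise. The equation $y=f(y,x)$ fails precisely on the constant tuples.
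\end{example}

\section{Two arguments into one}\label{Merge}

We now turn to lowering arity. In this section $n\geq3$, and we write an $n$-ary relation as $R(x,y,z)$, where $x=(x_1,\dots,x_{n-2})$. We would like to replace $y$ and $z$ by one variable $t$. On an infinite domain, $t$ can encode the pair $(y,z)$. On a finite domain it cannot, but it can signal whether $(y,z)$ is one particular pair $(a,b)$, and there are only finitely many pairs to go through. We arrange that $t$ is forced to be $0$ exactly when $(y,z)=(a,b)$. With three values available, a condition on $(y,t)$ and a condition on $(z,t)$ achieve this together.

\begin{theorem}[{\bf Arity reduction}]\label{MergeThm}
If $|\D|\geq3$, every relation on $\D$ of arity $n\geq3$ reduces to binary relations. If $|\D|\geq2$, every relation on $\D$ of arity $n\geq4$ reduces to ternary relations.
\end{theorem}

\begin{proof}
Suppose first that $\D$ is finite and $|\D|\geq3$. Then
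\begin{multline}\label{Three}
R(x,y,z)=\bigwedge_{a,b\in\D}\exists t\,\Big[\big(y=a\to t\in\{0,1\}\big)\land\big(z=b\to t\in\{0,2\}\big)\\
\land\big(t=0\to R(x,a,b)\big)\Big].
\end{multline}
Indeed, fix $x,y,z$. The conjuncts with $a\neq y$ are satisfied by $t=2$, and those with $b\neq z$ by $t=1$. In the one remaining conjunct $(a,b)=(y,z)$, and its first two implications say exactly that $t=0$. So it is equivalent to $R(x,y,z)$.

If $\D$ is infinite, then $|\D|=|\D^2|$. For a bijection $t\mapsto(p(t),q(t))$ from $\D$ onto $\D^2$ we have
\begin{equation}\label{Pair}
R(x,y,z)=\exists t\,\Big[\big(y=p(t)\big)\land\big(z=q(t)\big)\land R\big(x,p(t),q(t)\big)\Big].
\end{equation}
In both formulas, we take each of the three factors in square brackets as a single predicate, with $a,b$ fixed in \eqref{Three}. Their variables are $(y,t)$, $(z,t)$ and $(x,t)$, so their arities are $2$, $2$ and $n-1$. The first claim follows by induction on $n$. So does the second when $|\D|\geq3$, since a binary relation $B(u,v)$ equals $T(u,v,v)$ for the ternary $T:=B\times\D$.

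If $|\D|=2$, we replace the first two factors in \eqref{Three} by a ternary one:
\begin{equation}\label{Two}
R(x,y,z)=\bigwedge_{a,b\in\D}\exists t\,\Big[\big((y,z)=(a,b)\to t=0\big)\land\big(t=0\to R(x,a,b)\big)\Big].
\end{equation}
The conjuncts with $(a,b)\neq(y,z)$ are satisfied by $t=1$, and the remaining one is again equivalent to $R(x,y,z)$. The factors have arities $3$ and $n-1$, so induction on $n\geq4$ completes the proof.
\end{proof}

\noindent Theorems \ref{FixThm} and \ref{MergeThm} together contain all three claims of the relative reduction theorem. The hypothesis $|\D|\geq3$ in the binary reduction is necessary: on two elements, $\neg I_3$ does not decompose into binary relations \cite{Sch78}, \cite[Section 6]{Kosh}.

Identity \eqref{Three} is also true on infinite domains, although its conjunction is then infinite. For cofinite relations only finitely many conjuncts matter. This gives the reducibility assertion of \cite[Theorem 3]{Kosh} without its restriction $n\leq|\D|$.

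\begin{corollary}[{\bf Cofinite relations}]\label{Cofin}
Let $|\D|\geq3$ and $n\geq3$. Every cofinite $n$-ary relation $R$ on $\D$ reduces to binary relations by a formula with at most $(n-2)|\neg R|$ quantifiers. The axiom of choice is not needed.
\end{corollary}

\begin{proof}
A universal relation is a conjunction of universal binary relations, so assume $\neg R\neq\emptyset$. The conjunct of \eqref{Three} indexed by $(a,b)$ is identically true unless some tuple of $\neg R$ ends in $(a,b)$. Dropping the identically true conjuncts leaves at most $|\neg R|$, each with one quantifier. Their last factors $S_{ab}(x,t):=[t=0\to R(x,a,b)]$ fail exactly on the tuples $(x,0)$ with $(x,a,b)\in\neg R$. Hence they are cofinite and $\sum_{a,b}|\neg S_{ab}|=|\neg R|$. For $n=3$ they are already binary. For $n>3$, by induction, they need at most $(n-3)|\neg R|$ further quantifiers in total.
\end{proof}

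\begin{example}
The tuples missing from $\neg I_3$ end in the pairs $(a,a)$. Hence, on a finite domain with at least three elements,
\begin{multline*}
\neg I_3(x,y,z)=\bigwedge_{a\in\D}\exists t\,\Big[\big(y=a\to t\in\{0,1\}\big)\land\big(z=a\to t\in\{0,2\}\big)\\
\land\big(t=0\to x\neq a\big)\Big].
\end{multline*}
The values $t=0,1,2$ certify that $x\neq a$, $z\neq a$ and $y\neq a$, respectively.
\end{example}

\section{Conclusions and open problems}

The relative reduction theorem separates into two independent facts. Graphs of a complete set of functions compose all relations because every relation is defined by one equation. Relations of high arity reduce because two arguments can be merged into one. On finite domains with at least three elements, the whole reduction to binary relations is the iteration of \eqref{Three}.

Our reduction uses arbitrary binary relations, as Koshkin's does, whereas \cite{BKKR} needs only two fixed ones. Koshkin asks whether one binary relation can suffice on finite domains with at least three elements. Rosenberg \cite{Ros73} constructed on each such domain a binary relation preserved only by projections. By the Galois connection \cite{BKKR}, that relation together with equality composes all nonempty relations. It would be interesting to derive this fact from an identity as short as \eqref{Three}.

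We also leave open how much choice the reduction of arbitrary relations on infinite domains requires. Formula \eqref{Pair} needs only a surjection of $\D$ onto $\D^2$, and Corollary \ref{Cofin} shows that cofinite relations need none.

\end{document}
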